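# Microaggregation for Overlapping Keys: Tight Bounds on Worst-Case Information Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—Microaggregating variables one at a time loses little information but can leave records identifiable. Microaggregating them all together gives $k$-anonymity but suffers from the curse of dimensionality. This paper determines the worst-case information loss between these extremes. The data are $n$ records with values in $[0,1]$, and the release must be $k$-anonymous on each of a family of keys. Every key has at most $m$ variables and every variable is in at most $\Delta$ keys. For $m\ge3$, $2\le k\le n$, and $\Delta\le(n/k)^{mk}$, the optimal worst-case mean squared error is shown to be, up to absolute constant factors,

$$\min\left\{(\Delta k/n)^{2/m},\ (k/n)^{2/(m+2)}\right\}.$$

The number of variables does not appear. The first term is attained by a deterministic hierarchical algorithm that splits groups subject to all keys at once. The second is attained with decoy records, and it is not available to methods that publish intervals containing the true values. The lower bound holds for every masking method. When all $m$-subsets of the variables are keys and $m$ is fixed, the same expression is tight up to a factor $(n/k)^{o(1)}$. For $m=2$, the upper bounds carry an additional logarithmic factor.

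**Index Terms**—Statistical disclosure control, microaggregation, individual ranking, $k$-anonymity, hierarchical clustering, induced matchings.

## 1 INTRODUCTION

Microaggregation protects numerical microdata by publishing averages over groups of at least $k$ records. Domingo-Ferrer and Mateo-Sanz [8] studied two ways to apply it to $n$ records with $p$ variables:

**Individual ranking:** Every variable has its own partition of the records.

**Multivariate microaggregation:** One partition serves all variables.

Their comparison ends in a dilemma: the first approach retains much more information, and the second is safer. Under individual ranking, two published values may already single out a record. Multivariate microaggregation yields $k$-anonymity [9], but, for $p\ge3$, its worst-case loss decreases only as $(k/n)^{2/p}$. This is a form of the curse of dimensionality described in [1].

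Better optimization does not resolve the dilemma. The univariate problem has since been solved exactly [12], while the multivariate problem has been shown to be NP-hard [18] and admits approximation algorithms (e.g., [15]). The drawbacks just described, however, belong to the optimal solutions themselves. Microaggregating disjoint blocks of variables [7] is a common compromise, but anonymity can fail for an intruder who knows variables from different blocks [17].

Disclosure control practice suggests another requirement. An intruder is assumed to know only a few variables, called a *key*, and every plausible key must be protected [21], [23]. Such keys overlap; for example, they may be all triples of variables. We ask how much information must be lost to obtain $k$-anonymity on all keys in a single release. For bounded data and keys of size at most $m\ge3$, our answers are the following:

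- A loss of $48(\Delta k/n)^{2/m}$ can always be achieved if no variable is in more than $\Delta$ keys. The exponent depends on the size of one key, although the keys may link all $p$ variables together.
- This dependence on $\Delta$ is optimal until $\Delta$ reaches $(n/k)^{2/(m+2)}$.
- From there, at least up to $\Delta=(n/k)^{mk}$, the optimal worst-case loss stays at order $(k/n)^{2/(m+2)}$. For interval recoding, it keeps growing until it is a constant.

We know of no earlier loss guarantee for general overlapping keys beyond the one obtained by merging keys that overlap. Our bounds concern the worst-case data set; they are not approximation ratios for a given data set.

Section 2 sets up the problem and relates it to earlier work. The optimal loss is stated in Section 3. Section 4 presents and compares the methods that attain it, and Section 5 lists conclusions and open questions. Proofs are in Appendix A, except for two combinatorial constructions, which are in Appendix B.

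## 2 MICROAGGREGATION CONCEPTS FOR SEVERAL KEYS

A data set is a table $X=(x_{ij})$ with $n$ records and $p$ variables. Unless stated otherwise, $x_{ij}\in[0,1]$. Throughout, $2\le k\le n$ and

$$N=n/k.$$

A *key* is a nonempty set of variables. Let $m\ge2$ and $\Delta\ge1$ be integers. A family of keys has *type* $(m,\Delta)$ if each key has at most $m$ variables and each variable is in at most $\Delta$ keys.

**Definition 1.** *A published table is safe if, for every key $S$, each record agrees on all variables of $S$ with at least $k-1$ other records.*

The other records may depend on $S$. Three kinds of published table will be considered:

**Masking:** Any real $n\times p$ table $Y$. Its loss is

$$\lambda=\frac1{np}\sum_{i,j}(x_{ij}-y_{ij})^2.\tag{1}$$

**Microaggregation:** A masking obtained by choosing a partition $P_j$ of the records for each variable $j$ and replacing every value with the average of its group.

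**Recoding:** A table of intervals $I_{ij}$ with $x_{ij}\in I_{ij}$. Its loss is the mean of the squared lengths $|I_{ij}|^2$. This covers global recoding, local recoding, and suppression, which corresponds to $I_{ij}=[0,1]$.

For a key $S$, let $P_S$ be the common refinement of the $P_j$ with $j\in S$. We call its parts the *classes* of $S$. A microaggregation is safe if all classes of all keys have at least $k$ records. Individual ranking meets this condition for keys of size one. Multivariate microaggregation meets it for the key made of all variables.

Given a safe masking, one can group the records of each variable by published value and then publish group averages. This preserves safety and does not increase (1). Hence, *the best safe microaggregation is as good as the best safe masking*.

The loss of a microaggregation is $SSE/(np)$, where $SSE$ is the within-groups sum of squares. The measure used in [8] is $L=SSE/SST$, where $SST$ is the total sum of squares. Since $SST\le np/4$, our lower bounds also apply to $L$. An upper bound on $L$ for unbounded variables is given in Corollary 2.

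**Note 1 (Earlier work).** Definition 1 is not new. Generalization for several quasi-identifiers is studied in [19]. Taking all $m$-subsets as keys gives the tabular analog of $k^m$-anonymity [22], for which a heuristic on continuous data appears in [11]. Another way to handle high dimension is to publish fragments of the table separately [24]. For a single key of size $m\ge3$, the rate $N^{-2/m}$ is known from quantization with equal weights [5], [16]. What is new here is the loss for overlapping keys. Like $k$-anonymity itself, Definition 1 is a rule against reidentification and does not by itself prevent prediction of a sensitive value.

A central result of [8] is that optimal univariate groups are *connected*: a group contains every record whose value lies between two of its values. With keys of size two or more, connected groups must be given up, whatever their sizes.

**Example 1.** Take two variables that form a key, the records $(i/n,i/n)$ for $1\le i<n$, and the record $(0,1)$. In a safe microaggregation with connected groups, the last record shares both of its groups with some $(i/n,i/n)$. These groups contain the values $0,1/n,\dots,i/n$ and $i/n,\dots,1$, respectively. One of them therefore has $g\ge n/2+1$ equally spaced values, and

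$$SSE\ge \frac{g(g^2-1)}{12n^2}\ge \frac n{96}.$$

If all $m$-subsets of $p$ variables are keys, repeating this on $\lfloor p/2\rfloor$ disjoint pairs of variables forces $\lambda\ge1/288$ for every $n$.

## 3 OPTIMAL INFORMATION LOSS

Let $\Lambda(n,k,m,\Delta)$ be the least loss of a safe microaggregation, in the worst case over all $p$, all key families of type $(m,\Delta)$, and all data sets. Define $\Lambda^{\rm rec}(n,k,m,\Delta)$ in the same way for recodings. Below, $c$ and $C$ denote positive absolute constants, which may differ between statements.

**Theorem 1.** *Let $m\ge3$. If $\Delta\le N^{mk}$, then*

$$\Lambda(n,k,m,\Delta)=\Theta\left(\min\left\{(\Delta/N)^{2/m},\ N^{-2/(m+2)}\right\}\right).\tag{2}$$

*For every $\Delta$,*

$$\Lambda^{\rm rec}(n,k,m,\Delta)=\Theta\left(\min\left\{(\Delta/N)^{2/m},\ 1\right\}\right).\tag{3}$$

*The implied constants do not depend on $n$, $k$, $m$, or $\Delta$. For $m=2$, the same lower bounds hold, and the upper bounds hold after multiplication by $1+\ln N$.*

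The key families used for the lower bounds of Theorem 1 are specially constructed and have many variables. The next result shows that the most natural family is nearly as hard. Let $\Lambda_p$ and $\Lambda_p^{\rm rec}$ be the worst-case optimal losses when there are $p\ge m$ variables and *every* set of $m$ variables is a key. Here $\Delta=\binom{p-1}{m-1}\le p^{m-1}$.

**Theorem 2.** *Let $m\ge3$ and put*

$$F=\min\left\{(p^{m-1}/N)^{2/m},N^{-2/(m+2)}\right\},\qquad F^{\rm rec}=\min\left\{(p^{m-1}/N)^{2/m},1\right\}.$$

*There is a constant $C_m$, depending only on $m$, such that, with $\psi=\exp\big(C_m\sqrt{\ln\min\{p,2N\}}\big)$,*

$$F^{\rm rec}/\psi\le\Lambda_p^{\rm rec}\le CF^{\rm rec},\qquad F/\psi\le\Lambda_p\le CF,$$

*where the last inequality assumes $p\le N^k$. For $m=2$, the same holds with the upper bounds multiplied by $1+\ln N$.*

For example, suppose the intruder may know any three variables. Up to the factor $\psi=N^{o(1)}$, the loss is $(p^2/N)^{2/3}$ for $p\le N^{1/5}$ and $N^{-2/5}$ for $N^{1/5}\le p\le N^k$. A cruder statement holds uniformly in $m$.

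**Corollary 1.** *If $2\le m\le p\le N^k$, then $cN^{-2/m}\le\Lambda_p\le CN^{-2/(m+2)}$.*

In this range, protecting every $m$-subset of the variables costs no more, in order of worst-case loss, than ordinary microaggregation of a data set with $m+2$ variables.

### 3.1 Data Sets with Unavoidable Loss

Overlap is costly because different keys can isolate different parts of the population. Suppose that the records fall into $t$ blocks and that, on certain keys, one block lies far from all the others. On those keys, the block must be anonymized as if there were only $n/t$ records, unless records from other blocks are moved a long way. The following structure arranges this for all blocks at once.

**Definition 2.** *Let $0<\gamma,\sigma\le1$. A $(t,\gamma,\sigma)$-system in a key family on $p$ variables consists of subfamilies $M_1,\dots,M_t$ such that:*

1. *the keys in each $M_h$ are pairwise disjoint and have exactly $m$ variables;*
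2. *their union $A_h$ has at least $\gamma p$ variables;*
3. *for $h'\ne h$, every key in $M_h$ has at least $\sigma m$ variables outside $A_{h'}$.*

In hypergraph terms, the $M_h$ are induced matchings.

**Lemma 1.** *If a key family contains a $(t,\gamma,\sigma)$-system with $t\le N$, then there is a data set on which every safe masking has loss at least*

$$c\gamma\min\left\{\sigma/t,\ (t/N)^{2/m}\right\}\tag{4}$$

*and every safe recoding has loss at least*

$$c\gamma\min\left\{\sigma,\ (t/N)^{2/m}\right\}.\tag{5}$$

The term $\sigma/t$ in (4) is the cost of moving records toward the isolated blocks. A recoding cannot move values, which explains the difference between (2) and (3).

**Lemma 2.** *For every integer $t\ge1$, some key family of type $(m,t)$ on $m2^t$ variables contains a $(t,1/2,1/3)$-system.*

**Lemma 3.** *For $p\ge m$, the family of all $m$-subsets of $p$ variables contains a $(t,\gamma,1/m)$-system with*

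$$t\ge p^{m-1}e^{-C'_m\sqrt{\ln p}},\qquad\gamma\ge e^{-C'_m\sqrt{\ln p}},$$

*where $C'_m$ depends only on $m$.*

## 4 NEW METHODS FOR OVERLAPPING KEYS

Section 4.1 presents a hierarchical method, which attains the first term of (2). Section 4.2 presents a method based on covering arrays, which attains the second. Section 4.3 compares them with the methods in use.

### 4.1 Microaggregation Based on Divisive Hierarchical Clustering

We begin with one group per variable, which is safe, and refine the partitions without ever losing safety. The difficulty is that repairing a split for one key can damage it for another, so that repairs cascade. We therefore split a group into three parts: a lower half, an upper half, and a *remainder*. Repairs only move records into the remainder, and this bounds the whole cascade by the number of classes involved. All variables are refined at the same pace, so few classes exist while the intervals are still wide.

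A leftover group was used for top-down anonymization with a single partition by He and Naughton [13]. Here, one remainder has to satisfy many crossing partitions.

#### 4.1.1 Description of the Method

Each entry carries a *label*, which is a dyadic interval containing its value. When an interval is halved, its midpoint goes to the upper half. The groups of $P_j$ are the sets of records with equal labels in variable $j$.

**Algorithm 1:**

1. Give every entry the label $[0,1]$ and put $T=\lceil\log_2n\rceil$.
2. For each round $\ell=0,\dots,T-1$, for each variable $j$ in turn, and for each group $G$ of $P_j$ whose label $I$ has length $2^{-\ell}$, perform Steps 3 to 5.
3. Let $G_0$ and $G_1$ be the records of $G$ whose $j$th values lie in the lower and upper halves of $I$. Put $R=\emptyset$. Let $\mathcal E$ be the list of the current classes contained in $G$, over all keys that contain $j$. This list stays fixed during Step 4.
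4. Apply the following rules, in any order, until neither applies:
   - (a) If $0<|E\cap G_e|<k$ for some $E\in\mathcal E$ and $e\in\{0,1\}$, move all of $E\cap G_e$ to $R$.
   - (b) If $0<|E\cap R|<k$ for some $E\in\mathcal E$, move $k-|E\cap R|$ further records of $E$ to $R$.
5. In variable $j$, label $G_0$ and $G_1$ with the two halves of $I$. The records of $R$ keep the label $I$ permanently.
6. After the last round, publish either the labels or the group averages.

**Property 1 (Safe splitting).** *Step 4 can always be carried out, and it ends with $|R|\le3(k-1)|\mathcal E|$. After each Step 5, every class of every key has at least $k$ records.*

#### 4.1.2 Complexity and Performance of the Method

Let $w_{ij}$ be the length of the final label of entry $(i,j)$. A group average lies in the label of the group, so averaging changes $x_{ij}$ by at most $w_{ij}$.

**Theorem 3.** *For a key family of type $(m,\Delta)$, Algorithm 1 takes $O(m\Delta pn\log^2n)$ operations and yields a safe recoding and a safe microaggregation. For every variable $j$ and every $w>0$,*

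$$\#\{i:w_{ij}\ge w\}\le\Delta k\,(4/w)^m.\tag{6}$$

*Consequently, in every variable,*

$$\frac1n\sum_iw_{ij}^2\le\begin{cases}48\,(\Delta/N)^{2/m}&\text{if }m\ge3,\\ 16\,(\Delta/N)(1+\ln N)&\text{if }m=2.\end{cases}\tag{7}$$

Bound (6) does not involve $n$. At any prescribed accuracy, the number of inaccurate values per variable stays bounded as the data set grows. This allows the assumption of a bounded range to be replaced by a moment condition.

**Corollary 2.** *Let $m\ge3$ and $r>2m/(m-2)$. Suppose that each variable is real-valued, standardized to mean $0$ and variance $1$, and satisfies $\frac1n\sum_i|x_{ij}|^r\le\kappa$. For any key family of type $(m,\Delta)$, running Algorithm 1 on a monotone transform of the data gives a safe microaggregation of the original data with*

$$L\le C(m,r,\kappa)\,(\Delta k/n)^{2/m}$$

*in every variable.*

### 4.2 A Covering Array Approach to Microaggregation

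When $\Delta$ is large, it is cheaper to populate all classes than to avoid the small ones. A few records, called *decoys*, are assigned to groups so that every combination of groups on every key occurs at least $k$ times. The other records are grouped by value.

Both ingredients have precedents. Padding a table to reach anonymity on all small sets of columns is studied in [14], and the linear construction below is that of covering perfect hash families [6]. Our contribution is the lower bound, which shows that this simple device has the optimal order of loss for large $\Delta$.

#### 4.2.1 Description of the Method

**Algorithm 2:**

1. Put $\theta=N^{1/(m+2)}$. If $\theta<1024$, publish the average of each variable and stop. Otherwise, choose a prime $q$ with $\theta/16\le q\le\theta/8$ and put $H=20m^3k$.
2. Color the variables greedily with at most $m\Delta$ colors, so that variables in a common key have different colors. Let $\chi(j)$ be the color of $j$.
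3. Divide $[0,1]$ into $q$ equal intervals, indexed by the field $\mathbb F_q$. Select $Hq^m$ decoy records, indexed by the pairs $(h,u)$ with $1\le h\le H$ and $u\in\mathbb F_q^m$. Label each entry of the other records with the index of its interval.
4. For each $h$ and each color $a$, draw $g_{h,a}\in\mathbb F_q^m$ uniformly and independently. In variable $j$, give decoy $(h,u)$ the label $\langle u,g_{h,\chi(j)}\rangle$.
5. If the table of labels is not safe, return to Step 4. Otherwise, group each variable by label and publish the group averages.

#### 4.2.2 Performance and Limitations of the Method

**Theorem 4.** *For a key family of type $(m,\Delta)$ with $\Delta\le N^{mk}$, Algorithm 2 yields a safe microaggregation with loss at most $CN^{-2/(m+2)}$. Its expected time is polynomial in the size of the data set and of the list of keys. For arbitrary $\Delta$, there is a safe microaggregation with loss at most*

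$$C\left(\frac{k+\ln\Delta}{n}\right)^{2/(m+2)}.$$

The published values of a decoy need not be close to its true values, and an intruder who recognizes decoys can disregard them. Theorem 4 should thus be read as establishing what Definition 1 permits. If every published entry must be a true statement about the respondent, then (3) is the relevant bound, and Algorithm 1 attains it for $m\ge3$.

### 4.3 Performance Comparison

Table 1 compares the methods when every set of $m\ge3$ variables is a key. Its second row is the case of a single key of size $p$, and follows from Theorem 3 and from Lemma 1 with $t=\gamma=\sigma=1$.

**TABLE 1. Worst-Case Loss of a Safe Release**

| Method | Loss |
|---|---|
| Individual ranking, connected groups of any sizes | at least $1/288$ |
| Optimal multivariate microaggregation | $\Theta(N^{-2/p})$ |
| Algorithm 1 | $O\big((p^{m-1}/N)^{2/m}\big)$ |
| Algorithm 2, for $p\le N^k$ | $O(N^{-2/(m+2)})$ |
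| Any masking | at least the smaller of the two preceding rates, divided by $\psi$ |

With 13 variables, as in the data of [8], and keys of size three, Algorithm 1 improves the exponent from $2/13$ to $2/3$. The comparison is asymptotic: our constants give no useful bound for a file of a few hundred records.

## 5 CONCLUSIONS AND FUTURE RESEARCH

A data protector need not choose between individual ranking and a single partition for all variables. Each variable can keep its own partition while every key is $k$-anonymous. For bounded data, $m\ge3$, and $\Delta\le N^{mk}$, the worst-case cost of doing so has been determined up to absolute constants. Recoding and microaggregation have the same order of worst-case loss up to $\Delta=N^{2/(m+2)}$, and they separate beyond that point.

Three gaps remain: the logarithm for $m=2$, the factor $\psi$ in Theorem 2, and the range $\Delta>N^{mk}$ for microaggregation. By Lemma 1, better constructions of induced matchings would reduce $\psi$. We have not addressed how well the optimum for a given data set and key family can be approximated, nor how Algorithm 1 performs on real files.

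## APPENDIX A

**Proof (Lemma 1).** *The data set.* Put

$$a=\lfloor k/2\rfloor,\qquad Q=\lfloor n/(ta)\rfloor,\qquad b=aQ.$$

Since $k/3\le a\le k/2$ and $t\le N$, we have $2\le Q\le3N/t$ and $2n/3\le tb\le n$. Define $\delta>0$ by

$$\delta^2=\frac m{72}\,Q^{-2/m}\ge\frac m{216}\,(t/N)^{2/m}.\tag{8}$$

A ball of radius $\delta$ in $\mathbb R^m$ has volume at most $(2\pi e\delta^2/m)^{m/2}\le2^{-m}/Q$. The balls of radius $\delta$ around a maximal $\delta$-separated subset of the cube $K=[1/2,1]^m$ cover $K$. Hence, $K$ contains points $z_1,\dots,z_Q$ at mutual distances at least $\delta$.

Form disjoint blocks $B_1,\dots,B_t$ of $b$ records each. In each block, assign each index $\nu\in\{1,\dots,Q\}$ to exactly $a$ records. A record of $B_h$ with index $\nu$ takes the vector $z_\nu$ on every key of $M_h$, and it is zero outside $A_h$. This is consistent because those keys are disjoint. Records in no block are zero everywhere.

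Put $\eta=\sqrt{\sigma m}/4$. On a key $S\in M_h$, every record outside $B_h$ has at least $\sigma m$ zeros, so it is at distance at least $2\eta$ from $K$. Note also that the sets of entries $\{i\}\times S$, for $i\in B_h$, $S\in M_h$, and $1\le h\le t$, are pairwise disjoint.

*Recodings.* Let $i\in B_h$ and $S\in M_h$. At least $k$ records have the same intervals as $i$ on $S$, but only $a<k$ have the same true vector. Thus, the box formed by these intervals contains two points at distance at least $\min\{\delta,2\eta\}$, and

$$\sum_{j\in S}|I_{ij}|^2\ge\min\{\delta^2,\sigma m/4\}.$$

There are at least $(2n/3)(\gamma p/m)$ such pairs $(i,S)$. Summing and using (8) gives (5).

*Maskings.* Consider a safe masking with loss $\lambda$. We may assume $\lambda\le\gamma\sigma/(384t)$, since (4) holds otherwise. Call a record *displaced* on a key $S$ if its true and published vectors on $S$ are at distance at least $\eta$. Call $S$ *good* if at most $b/8$ records are displaced on it.

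Fix $h$. A key that is not good contributes more than $b\eta^2/8$ to the total squared error $\lambda np$. The keys of $M_h$ are disjoint, so the number of them that are not good is at most

$$\frac{8\lambda np}{b\eta^2}=\frac{128\lambda np}{b\sigma m}\le\frac{192\lambda tp}{\sigma m}\le\frac{\gamma p}{2m}.$$

Therefore, $M_h$ has at least $\gamma p/(2m)$ good keys.

Let $S\in M_h$ be good, and let $U$ be the set of points at distance less than $\eta$ from $K$. A record outside $B_h$ whose published vector on $S$ lies in $U$ is displaced. So, at most $9b/8$ records are published in $U$. By safety, the number of distinct published vectors in $U$ is at most

$$\frac{9b}{8k}\le\frac{9Q}{16}.$$

Each of these vectors is at distance less than $\delta/2$ from at most one $z_\nu$. Hence, at least $7Q/16$ of the points $z_\nu$ are at distance at least $\delta/2$ from all of them. These points belong to at least $7b/16$ records of $B_h$, of which more than $b/4$ are not displaced. Such a record is published in $U$, so its squared error on $S$ is at least $\delta^2/4$.

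Summing over all $h$ and all good keys, and using (8),

$$\lambda np\ge t\cdot\frac{\gamma p}{2m}\cdot\frac b4\cdot\frac{\delta^2}4\ge\frac{np\,\gamma}{10368}\,(t/N)^{2/m}.$$

This proves (4). □

**Proof (Property 1).** Initially, each key has one class, of size $n\ge k$. Assume that all classes have at least $k$ records before Step 3. Then $|E|\ge k$ for each $E\in\mathcal E$, so Rule (b) always finds enough records.

During Step 4, the sets $G_0$ and $G_1$ only shrink and $R$ only grows. After Rule (a) is applied to $(E,e)$, the set $E\cap G_e$ stays empty. After Rule (b) is applied to $E$, the set $E\cap R$ keeps at least $k$ records. So each $E$ causes at most three rule applications, and each application moves at most $k-1$ records. This proves termination and the bound on $|R|$.

Step 5 changes only the classes in $\mathcal E$. It replaces each such class $E$ with the nonempty sets among $E\cap G_0$, $E\cap G_1$, and $E\cap R$. Since neither rule applies, each of these has at least $k$ records. □

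**Proof (Theorem 3).** Safety follows from Property 1.

The list $\mathcal E$ is obtained by sorting $G$ once for each key containing $j$, in $O(m\Delta|G|\log n)$ operations. In Step 4, keep three counters per class and a queue of the classes to which a rule applies. A record moves at most once and belongs to at most $\Delta$ listed classes. Each class is scanned at most three times. So Step 4 takes $O(\Delta|G|)$ operations. Summing over groups, variables, and rounds gives the stated time.

During round $\ell$, all labels have length at least $2^{-\ell-1}$, so each variable has fewer than $2^{\ell+2}$ groups. A class in $\mathcal E$ is determined by its key and by the labels of at most $m-1$ variables other than $j$. Thus,

$$|\mathcal E|\le\Delta\,2^{(\ell+2)(m-1)}.$$

At most $2^\ell$ groups of variable $j$ are split in round $\ell$. For $\ell<T$, the records with $w_{ij}=2^{-\ell}$ are exactly those placed in a remainder in that round. By Property 1, their number is at most

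$$2^\ell\cdot3k\Delta\,2^{(\ell+2)(m-1)}=\tfrac34\,\Delta k\,(4\cdot2^\ell)^m.$$

If $w>2^{-T}$, sum this over the $\ell\ge0$ with $2^\ell\le1/w$. The terms grow by a factor $2^m\ge4$, so the sum is at most $4/3$ times the last term, and (6) follows. If $w\le2^{-T}$, the right side of (6) exceeds $n$.

Put $\rho=4(\Delta/N)^{1/m}$. By (6), for $0<s<m$,

$$\frac1n\sum_iw_{ij}^s\le\int_0^1sw^{s-1}\min\{1,(\rho/w)^m\}\,dw\le\frac m{m-s}\,\rho^s.\tag{9}$$

For $m\ge3$, taking $s=2$ gives (7). For $m=s=2$, the first inequality in (9) still holds. The integral then equals $\rho^2(1+\ln\rho^{-2})$ if $\rho\le1$, and it is at most $\rho^2$ otherwise. Since $\rho^{-2}\le N$, (7) follows again. □

**Proof (Corollary 2).** The assumption on $r$ means that $1/m+1/r<1/2$. Choose $s\in(2,m)$ and $\beta>0$ with

$$\frac1s+\frac{1+\beta}r=\frac12.$$

Define $\varphi:\mathbb R\to(0,1)$ by $\varphi(0)=1/2$ and $\varphi'(x)=\frac\beta2(1+|x|)^{-1-\beta}$. Run Algorithm 1 on the values $\varphi(x_{ij})$, and average the original values over the resulting groups.

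For a group with label $I$, let $\zeta$ be the point of $\varphi^{-1}(\bar I)$ nearest to $0$. If $x$ is a value in the group, then $\zeta$ lies between $0$ and $x$, so $\varphi'\ge\varphi'(x)$ between $\zeta$ and $x$. Therefore,

$$|x-\zeta|\le(2/\beta)(1+|x|)^{1+\beta}|I|.$$

The group average gives no larger sum of squares than $\zeta$. With norms taken as averages over the records, Hölder's inequality yields, for variable $j$,

$$\sqrt L\le(2/\beta)\,\big\|1+|x_{\cdot j}|\big\|_r^{1+\beta}\,\|w_{\cdot j}\|_s.$$

The first norm is at most $1+\kappa^{1/r}$, and the second is bounded by (9). □

**Proof (Theorem 4).** If $\theta<1024$, the loss is at most $1/4\le2^{18}\theta^{-2}$. Assume $\theta\ge1024$. The prime $q$ exists by Bertrand's postulate, and

$$q\ge64,\qquad q\ge\sqrt\theta\ge N^{1/(4m)}.$$

The coloring exists because a variable shares keys with at most $(m-1)\Delta$ others. Since $m^38^{-m}\le1/8$ and $k\theta^m=n\theta^{-2}$, the number of decoys satisfies

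$$Hq^m\le\tfrac52\,n\,\theta^{-2}\le n.\tag{10}$$

Fix a nonempty set of at most $m$ colors. Call $h$ *successful* for this set if the corresponding vectors $g_{h,a}$ are linearly independent. The probability of failure is at most $\sum_{i=0}^{m-1}q^{i-m}\le2/q$, independently for each $h$. As $H\ge2k$, the probability of fewer than $k$ successes is at most

$$2^H(2/q)^{H/2}=(8/q)^{H/2}\le q^{-H/4}=q^{-5m^3k}.$$

The number of such color sets is at most

$$(m\Delta)^m\le m^mN^{m^2k}\le m^mq^{4m^3k}\le\tfrac12\,q^{5m^3k}.$$

Thus, with probability at least $1/2$, every color set has at least $k$ successes.

If $h$ is successful for the colors of a key $S$, then the decoys $(h,u)$ take every label vector in $\mathbb F_q^S$. So, with probability at least $1/2$, every label vector occurs at least $k$ times on every key. Step 4 is therefore executed at most twice in expectation, and each step takes polynomial time.

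To bound the loss, replace each label with the midpoint of its interval. Group averages do at least as well. The squared error of an entry is then at most $1$ for a decoy and at most $1/(4q^2)$ otherwise. By (10),

$$\lambda\le\tfrac52\,\theta^{-2}+64\,\theta^{-2}\le67\,N^{-2/(m+2)}.$$

For arbitrary $\Delta$, put $k'=k+\lceil\ln\Delta\rceil$. If $n/k'\ge e$, then $\Delta\le(n/k')^{mk'}$, and we apply the result with $k'$ in place of $k$. Otherwise, publishing the average of each variable meets the claimed bound. □

**Proof (Theorem 1).** The upper bounds follow from Theorems 3 and 4, together with the fact that the labels of Algorithm 1 have length at most $1$.

For the lower bound in (2), put $t=\min\{\Delta,\lfloor N^{2/(m+2)}\rfloor\}$. The family of Lemma 2 has type $(m,\Delta)$. Since $t\le N^{2/(m+2)}$, we have $(t/N)^{2/m}\le1/t$. So (4) is at least an absolute constant times

$$(t/N)^{2/m}\ge\tfrac12\min\left\{(\Delta/N)^{2/m},N^{-2/(m+2)}\right\}.$$

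For (3), put $t=\min\{\Delta,\lfloor N\rfloor\}$ and use (5) in the same way. Both arguments are valid for all $m\ge2$ and all $\Delta$. □

**Proof (Theorem 2).** The family has type $(m,p^{m-1})$, and $p\le N^k$ implies $p^{m-1}\le N^{mk}$. Theorems 3 and 4 give the upper bounds.

For the lower bounds, put $p'=\min\{p,\max\{m,\lceil N\rceil\}\}$. Replacing $p$ with $p'$ changes neither $F$ nor $F^{\rm rec}$, because $p'<p$ implies $p'\ge N$. Take the $(t,\gamma,1/m)$-system of Lemma 3 on $p'$ variables. Copy it onto $\lfloor p/p'\rfloor$ disjoint sets of variables and, for each $h$, unite the copies of $M_h$. This is a $(t,\gamma/2,1/m)$-system on $p$ variables.

Keep $\min\{t,\lfloor N^{2/(m+2)}\rfloor\}$ of its subfamilies for maskings, and $\min\{t,\lfloor N\rfloor\}$ for recodings. As in the preceding proof, Lemma 1 gives the lower bounds $F$ and $F^{\rm rec}$, each multiplied by $e^{-O_m(\sqrt{\ln p'})}$. Finally, $\ln p'=O_m(\ln\min\{p,2N\})$. □

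**Proof (Corollary 1).** Any $\lfloor p/m\rfloor$ disjoint keys form a $(1,1/2,1)$-system, so Lemma 1 gives the lower bound. Theorem 4 gives the upper bound. □

## APPENDIX B

### THE INDUCED MATCHING CONSTRUCTIONS

Graphs made of many large induced matchings go back to Ruzsa and Szemerédi [20]. Lemma 2 is a variant of the familiar decomposition of the hypercube into induced matchings (see [10] for a denser relative). Lemma 3 adapts the sphere argument of Behrend [4], which also underlies the graphs of [20]. Related geometric constructions of graphs and hypergraphs are given in [2], [3]. We claim no novelty for these techniques, and we prove the forms needed here.

**Proof (Lemma 2).** The variables are the pairs $(u,e)$ with $u\in\{0,1\}^t$ and $1\le e\le m$. If $u_h=1$, let $u^{(h)}$ be obtained by flipping every bit of $u$ except the $h$th, and put

$$S(h,u)=\{(u,e):e\le m/2\}\cup\{(u^{(h)},e):e>m/2\}.$$

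Let $M_h=\{S(h,u):u_h=1\}$, and let the key family be the union of the $M_h$.

The map $u\mapsto u^{(h)}$ permutes the strings with $u_h=1$. So $M_h$ partitions $A_h=\{(u,e):u_h=1\}$, which contains half of the variables. In particular, each variable is in at most $t$ keys.

If $h'\ne h$, one of $u$ and $u^{(h)}$ has a zero in position $h'$. Hence, $S(h,u)$ has at least $\lfloor m/2\rfloor\ge m/3$ variables outside $A_{h'}$. □

**Proof (Lemma 3).** If $p$ is bounded in terms of $m$, a single key suffices, provided that $C'_m$ is large enough. Otherwise, put

$$D=\lceil\sqrt{\ln p}\,\rceil,\qquad s=\left\lfloor\tfrac12(p/m)^{1/D}\right\rfloor\ge1,\qquad W=Ds^2.$$

Then $m(2s)^D\le p$, $s^D\ge p/(m4^D)$, and $W\le De^{2\sqrt{\ln p}}$. Identify $m(2s)^D$ of the variables with the pairs $(u,e)$, where $u\in\{0,\dots,2s-1\}^D$ and $1\le e\le m$.

Let $\Gamma=\{0,\dots,s-1\}^D$. Inner products of vectors in $\Gamma$ take at most $W$ values. So some set $V\subseteq\Gamma$ with $|V|\ge s^D/W$ consists of vectors of equal norm.

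Consider the tuples $v=(v_1,\dots,v_m)$ with $v_1=0$ and $v_2,\dots,v_m\in V$. For each tuple, the pigeonhole principle gives a set $Z_v\subseteq\Gamma$ with $|Z_v|\ge s^D/W^{m-1}$ on which all the functions $z\mapsto\langle z,v_e\rangle$ are constant. Let $M_v$ consist of the keys

$$S(v,z)=\{(z+v_e,e):1\le e\le m\},\qquad z\in Z_v.$$

These keys are pairwise disjoint. Let $A_v$ be their union.

Suppose that $S(v',z')\subseteq A_v$. Then, for each $e$, there is $z_e\in Z_v$ with $z'+v'_e=z_e+v_e$. Taking $e=1$ gives $z'=z_1$. For $e\ge2$, it follows that

$$v'_e=v_e+(z_e-z_1),\qquad\langle z_e-z_1,v_e\rangle=0,$$

and so $\|v'_e\|^2=\|v_e\|^2+\|z_e-z_1\|^2$. Since $v_e$ and $v'_e$ have equal norms, $z_e=z_1$. Thus, $v'=v$.

Consequently, for $v'\ne v$, each key of $M_{v'}$ has a variable outside $A_v$. The $M_v$ form a $(t,\gamma,1/m)$-system with

$$t=|V|^{m-1}\ge\left(\frac p{m4^DW}\right)^{m-1},\qquad\gamma=4^{-D}W^{1-m}.$$

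Both $4^D$ and $W$ are $e^{O(\sqrt{\ln p})}$, which completes the proof. □
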